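# On the strength of the minimum cut bound for the bandwidth of graphs with symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several eigenvalue and semidefinite programming bounds for the bandwidth of a graph are relaxations of a three-part minimum cut problem. We determine how much is lost, for graphs with symmetry, by passing to this cut problem. Let $G$ be a connected graph of valency $k$ that belongs to a homogeneous coherent configuration, for example a vertex-transitive or distance-regular graph. If $b$ is its best min-cut bound, then its bandwidth is $O(b\sqrt{\log(2+b/k)})$. The same holds if $b$ is the treewidth, or the bound from a semidefinite relaxation of the min-cut problem. The line graph of the hypercube shows that this is best possible. For vertex-transitive graphs we also show how to avoid the loss: one min-cut problem, posed on the powers of the graph, determines the bandwidth up to an absolute constant factor.

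## 1 Introduction

The bandwidth $\sigma_\infty(G)$ of a graph $G$ on $n$ vertices is the least $\sigma$ for which the vertices can be numbered $1,\dots,n$ so that adjacent vertices receive numbers at most $\sigma$ apart. A standard way to bound it from below is to cut a numbering into three consecutive parts. If the first and last part must be joined by an edge, then the bandwidth exceeds the size of the middle part. This leads to the minimum cut (MC) problem.

Harper [13] found the bandwidth of the hypercube in this way. Helmberg et al. [14] relaxed the MC problem to an eigenvalue problem, and Povh and Rendl [19] to a semidefinite program (SDP). Van Dam and Sotirov [9] strengthened the SDP by fixing two vertices, and used symmetry to solve it for Hamming, Johnson, and Kneser graphs. For their larger instances a gap remains between the lower and upper bounds. No relaxation can do better than the exact MC problem, which suggests the following question.

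*For a graph with symmetry, how far can the bandwidth be from the bound obtained by solving every min-cut problem exactly?*

Without symmetry it can be very far. The complete binary tree has min-cut bound $O(\log n)$ and bandwidth $\Omega(n/\log n)$. Böttcher et al. [7] bound the bandwidth of graphs of bounded degree in terms of separators, and Rendl et al. [20] obtain lower bounds from partitions into more parts.

For vertex-transitive graphs, DeVos and Mohar [10] describe separators of size $s$ when the diameter is at least $31(s+1)^2$. Babai and Szegedy [4] show that the vertex expansion is at least $1/(\operatorname{diam}(G)+1)$. Since the local density of a connected vertex-transitive graph is $O(n/\operatorname{diam}(G))$, Feige's theorem [12] then gives a loss of $O(\log^{3.5}n\sqrt{\log\log n})$. We have not found the question itself in the literature.

**Main results and outline**

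We show that the worst loss is of order exactly $\sqrt{\log n}$. Let $G$ be a connected graph of valency $k$ in a homogeneous coherent configuration. Theorem 2 states that
$$b\le\sigma_\infty(G)\le C\,b\sqrt{\log(2+b/k)},$$
where $C$ is an absolute constant and $b$ is any of the following: the exact min-cut bound, the treewidth, or the bound from an SDP relaxation with triangle inequalities. Thus the relaxation has the same worst-case guarantee as the NP-hard problem that it relaxes. It also follows that the bandwidth of these graphs can be estimated within a factor $O(\sqrt{\log n})$ in polynomial time. For comparison, Dunagan and Vempala [11] obtain $O(\log^3n\sqrt{\log\log n})$ for general graphs.

Theorem 3 states that a connected vertex-transitive graph has bandwidth $\Theta(n/\tau)$, where $\tau$ is the largest distance between two sets of $\lceil n/4\rceil$ vertices.

Both results follow from a labeling theorem (Theorem 1) in which the losses at the different distance scales form a convergent series. Our constants are large, so the results do not improve the numerical tables in [9].

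Sections 2 and 3 contain definitions and known bounds, and Section 4 contains the new bounds. In Section 5 we show that Theorem 2 is tight, both for edge-transitive graphs in symmetric association schemes and for vertex-transitive graphs of bounded valency.

## 2 Preliminaries

### 2.1 Notation and definitions

Throughout, $G=(V,E)$ is a connected graph with $n\ge2$ vertices, adjacency matrix $A$, distance function $\operatorname{dist}$, and treewidth $\operatorname{tw}(G)$. The set $N[S]$ consists of $S$ and all neighbors of $S$. For $f:V\to\mathbb R$ we put
$$\operatorname{Lip}(f):=\max_{\{x,y\}\in E}|f(x)-f(y)|.$$
We write $J$ for the all-ones matrix. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

For a pseudometric $\rho$ on $V$, let $B(x,r):=\{y:\rho(x,y)\le r\}$. We say that $\rho$ is of *negative type* if $\rho(x,y)=X_{xx}+X_{yy}-2X_{xy}$ for some $X\succeq0$.

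### 2.2 Symmetry in graphs

**Definition 1** (Homogeneous graph). A *homogeneous coherent configuration* is a set of nonzero zero-one matrices $A_0=I,A_1,\dots,A_d$ that sum to $J$, is closed under transposition, and spans an algebra. The supports $R_i\subseteq V\times V$ of the $A_i$ are its *relations*. We call $G$ *homogeneous* if $A$ lies in such an algebra.

Each $A_i$ has constant row and column sums. Vertex-transitive graphs are homogeneous (take the orbitals as relations), and so are distance-regular graphs.

**Example 1** (The line graph of the hypercube). For $d\ge3$, the graph $L(Q_d)$ has $d2^{d-1}$ vertices and valency $2d-2$. Up to automorphisms of $Q_d$, an ordered pair of edges is determined by whether they are parallel and by the number of coordinates, other than their directions, in which they differ. Hence $L(Q_d)$ is vertex- and edge-transitive, and it is one class of a symmetric association scheme with $2d-2$ classes.

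**Example 2** (The lamplighter graph). Let $H$ be a connected vertex-transitive graph on $\{0,\dots,d-1\}$. The graph $\Lambda(H)$ has vertices $(x,i)$ with $x\in\mathbb Z_2^d$ and $i\in V(H)$. The neighbors of $(x,i)$ are $(x+e_i,i)$ and the vertices $(x,j)$ with $j$ adjacent to $i$ in $H$. This graph is vertex-transitive.

### 2.3 Two probabilistic tools

We use the Lovász local lemma [1] in the following form. Suppose that each of finitely many events has probability at most $P$ and is mutually independent of all but at most $M$ of the events, itself included. If $ePM\le1$, then with positive probability none of them occurs.

The second tool, due to Chang, Naor, and Ren, sharpens the random zero sets of [2, 3]. It is [8, Theorem 1] for the counting measure and the modulus $t\mapsto\sqrt t$.

**Proposition 1** [8]. *There are absolute constants $\beta,p_0>0$ and $\kappa>1$ with the following property. Let $\rho$ be a metric of negative type on a finite set $V$, and let $r>0$. Then there is a random nonempty $Z\subseteq V$ such that, whenever $\rho(x,y)\ge r$,*
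$$\Pr\left[x\in Z\ \text{ and }\ \rho(y,Z)\ge\frac{\beta r}{\sqrt{1+\log\frac{|B(y,\kappa\beta r)|}{|B(y,\beta r)|}}}\right]\ge p_0.$$

## 3 Known bounds for the bandwidth problem

### 3.1 The minimum cut bound

Let $m=(m_1,m_2,m_3)$ be a vector of integers with sum $n$, where $m_1,m_2\ge1$ and $m_3\ge0$. Let $\mathrm{OPT}_{\rm MC}(m)$ be the least number of edges between $S_1$ and $S_2$, over all partitions $(S_1,S_2,S_3)$ of $V$ with $|S_i|=m_i$.

**Proposition 2** [9]. *If $\mathrm{OPT}_{\rm MC}(m)\ge\alpha>0$, then*
$$\sigma_\infty(G)\ge m_3+\Big\lceil-\tfrac12+\sqrt{2\lceil\alpha\rceil+\tfrac14}\,\Big\rceil\ge m_3+1.\tag{1}$$

We denote by $\mathrm{bw}_{\rm MC}$ the best bound that (1) gives over all $m$, with $\alpha=\mathrm{OPT}_{\rm MC}(m)$. It dominates all the min-cut bounds in [9, 14, 19].

### 3.2 Vertex expansion and treewidth

The vertex expansion of $G$ is
$$h:=\min\{|N[S]\setminus S|/|S|:1\le|S|\le n/2\}.$$
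Recall that $\operatorname{tw}(G)\le\sigma_\infty(G)$. The next two lemmas are routine.

**Lemma 1.** *We have $nh\le3\,\mathrm{bw}_{\rm MC}$ and $nh\le16\operatorname{tw}(G)$.*

*Proof.* Let $b=\mathrm{bw}_{\rm MC}$. Some set $S$ of size $\lfloor n/2\rfloor\ge n/3$ satisfies $|N[S]\setminus S|\le b$. This is trivial if $b\ge\lceil n/2\rceil$, and otherwise (1) forces $\mathrm{OPT}_{\rm MC}(\lfloor n/2\rfloor,\lceil n/2\rceil-b,b)=0$. The first inequality follows.

By [21], there is a set $X$ of at most $\operatorname{tw}(G)+1\le2\operatorname{tw}(G)$ vertices such that every component of $G-X$ has at most $n/2$ vertices. If $|X|\ge n/4$, then $nh\le2n\le8|X|$. Otherwise some union of components has size in $[n/4,n/2]$, and $nh\le4|X|$. ∎

**Lemma 2.** *Let $G$ have maximum degree $k$. Suppose that $V$ can be ordered so that every initial segment contains at most $w$ vertices with a neighbor outside the segment. Then $\operatorname{tw}(G)\le w$ and $\mathrm{bw}_{\rm MC}\le w+k$.*

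*Proof.* By [16], the pathwidth is at most $w$, and hence so is the treewidth. Given $m$, let $S_2$ consist of the last $m_2$ vertices, and put as many of their remaining neighbors as possible in $S_3$. If $m_3\ge w$, then no edge joins $S_1$ and $S_2$. Otherwise $\mathrm{OPT}_{\rm MC}(m)\le(w-m_3)k$. The rounded term in (1) is the least $\delta\ge0$ with $\delta(\delta+1)\ge2\lceil\alpha\rceil$, so it is at most $w-m_3+k$. ∎

## 4 New upper bounds for the bandwidth problem

We obtain a labeling by sorting the vertices according to a function that changes little along edges and whose values are nowhere crowded. This function is built from a pseudometric of the following kind.

**Definition 2.** A nonzero pseudometric $\rho$ on $V$ is *admissible* if $\rho(x,y)\le1$ for all edges $\{x,y\}$, and for every $r$ the number $v(r):=|B(x,r)|$ does not depend on $x$. We then put
$$\theta:=n/\max_{x,y}\rho(x,y).$$
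For $\Gamma\ge1$ and $0<p\le1$, we call $\rho$ *$(\Gamma,p)$-separable* if for every $r>0$ there is a random function $z:V\to[0,1]$ such that always $\operatorname{Lip}(z)\le\Gamma/r$, and
$$\Pr[\,|z(x)-z(y)|=1\,]\ge p\quad\text{whenever }\rho(x,y)>r.$$

**Definition 3.** A function $f:V\to\mathbb R$ is *$(K,a)$-spread* if for every $u\in\mathbb R$ at most $Ka$ vertices $x$ satisfy $u\le f(x)<u+a$.

### 4.1 The growth of balls

In this section $\rho$ is admissible. Note that $\rho\le\operatorname{dist}$.

**Lemma 3.** *For $r\ge1$ we have $v(r)\le3\theta r$.*

*Proof.* Take $x,y$ with $\rho(x,y)=D:=n/\theta$, and a path from $x$ to $y$. For each integer $j$ with $0\le j(2r+1)\le D$, the path contains a vertex $x_j$ with
$$j(2r+1)\le\rho(x,x_j)<j(2r+1)+1.$$
The balls $B(x_j,r)$ are disjoint, and there are at least $D/(3r)$ of them. ∎

Next we show that at each scale either the balls grow faster than linearly, or there is a well-spread function. The underlying idea, that a space with three long legs has larger balls than a line, is that of the elementary arguments of Benjamini et al. [6]; compare also the ring-like graphs of [10].

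**Lemma 4.** *Let $r\ge100$ be an integer with $v(208r)<250\,v(r)$. Then there is a $(10^6\theta,r)$-spread function $f$ with $\operatorname{Lip}(f)\le1$.*

*Proof.* We grow a set $U\subseteq V$ and a tree $T$ on $U$, starting from one vertex. Suppose that some vertex has $\rho$-distance more than $2r$ from $U$. Since $G$ is connected, some vertex then has $\rho$-distance in $(2r,2r+1]$ from $U$. Add this vertex, and join it in $T$ to a nearest point of $U$.

When the process stops, the points of $U$ are more than $2r$ apart, every vertex is within $2r$ of $U$, and the edges of $T$ have $\rho$-length at most $2r+1$. The balls of radius $r$ around the points of $U$ are disjoint, so the hypothesis gives
$$|U\cap B(x,207r)|\le249\qquad(x\in V).\tag{2}$$
For $x\in U$, let $T(x)$ be the set of points within $100$ steps of $x$ in $T$. Then $T(x)\subseteq B(x,201r)$.

Let $y_0,\dots,y_\ell$ be a longest path in $T$. For $x\in U$, let $y_{i(x)}$ be the vertex of this path that is nearest to $x$ in $T$, and let $t(x)$ be its distance from $x$ in $T$. Put
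$$\psi(x):=\min\{i(x),\ell-i(x)\}.$$
As the path is longest, $t(x)\le\psi(x)$. If $\psi(x)\ge100$, then $|T(y_{i(x)})|\ge201+\min\{t(x),100\}$, so $t(x)\le48$ by (2). In particular, $t(x)\le99$ for all $x\in U$.

We claim that
$$|\psi(x)-\psi(x')|\le200\quad\text{for }x,x'\in U\text{ with }\rho(x,x')\le5r.\tag{3}$$
We may assume that $\psi(x)\ge100$. Then $|T(x)|\ge t(x)+2(100-t(x))+1\ge153$. Also $|T(x')|\ge101$, because $T$ is connected and has more than $100$ vertices. Both sets lie in $B(x,206r)$, so they intersect by (2). Thus $x$ and $x'$ are within $200$ steps in $T$, which proves (3).

Extend $\psi$ to $V$ by giving each vertex the value of a nearest point of $U$. By (3), $\psi$ changes by at most $200$ between vertices at graph distance at most $r$. Hence
$$|\psi(x)-\psi(y)|\le200\big(\operatorname{dist}(x,y)/r+1\big)\qquad(x,y\in V).$$
Define $f(x):=\min_y\{r\psi(y)/200+\operatorname{dist}(x,y)\}$. Then $\operatorname{Lip}(f)\le1$ and
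$$r\psi(x)/200-r\le f(x)\le r\psi(x)/200.$$
So $\psi$ takes at most $400$ values on the set $\{x:u\le f(x)<u+r\}$. Each level set of $\psi$ lies in two balls of radius $2r+99(2r+1)\le201r$. By Lemma 3, this set therefore has at most $800\cdot603\,\theta r\le10^6\theta r$ vertices. ∎

### 4.2 Passing to a smaller scale

The following lemma perturbs a spread function so that it is spread at a smaller scale. The multiplicative losses can be made close to $1$, which will allow us to repeat the step any number of times.

**Lemma 5.** *For every $p$ there is a constant $C_1$ with the following property. Let $\rho$ be admissible and $(\Gamma,p)$-separable, let $f$ be $(K,a)$-spread, and let $0<\eta\le1$ and $r>0$ satisfy*
$$C_1v(r)\le\eta^5Ka.$$
*Then there is a $((1+2\eta)K,\,a/225)$-spread function $f'$ with*
$$\operatorname{Lip}(f')\le(1+\eta)\operatorname{Lip}(f)+\frac{C_1\Gamma a}{\eta r}.$$

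*Proof.* Put
$$a':=a/225,\qquad s:=\lceil C_2/\eta\rceil,\qquad L:=4a(s+1)/\eta,$$
where $C_2\ge1$ depends only on $p$ and is chosen below. Note that $s\le2C_2/\eta$.

*The perturbation.* Let $z_1,\dots,z_s$ be copies of the random function of Definition 2 for this $r$, and let $\xi_0,\dots,\xi_s$ be uniform on $[0,1]$, all independent. The function
$$\Phi:=\xi_0+\sum_{l=1}^s\xi_lz_l$$
satisfies $0\le\Phi\le s+1$ and $\operatorname{Lip}(\Phi)\le s\Gamma/r$. Take independent copies $\Phi_j$ $(j\in\mathbb Z)$.

Let $\chi_j:\mathbb R\to[0,1]$ be $1$ on $[jL,(j+2)L]$, zero outside $((j-1)L,(j+3)L)$, and linear in between. Then
$$\sum_j\chi_j=3,\qquad\sum_j|\chi_j(u)-\chi_j(u')|\le2|u-u'|/L.$$
Writing $\|\cdot\|$ for the distance to the nearest integer, define
$$\Psi(x):=\sum_j\chi_j(f(x))\Phi_j(x),\qquad f'(x):=f(x)+2a\|\Psi(x)\|.$$
We have $\operatorname{Lip}(\Psi)\le3s\Gamma/r+2(s+1)\operatorname{Lip}(f)/L$, and so
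$$\operatorname{Lip}(f')\le(1+\eta)\operatorname{Lip}(f)+6as\Gamma/r.$$
This is the required estimate if $C_1\ge12C_2$.

*One interval.* For $t\in\mathbb Z$, let $I_t:=[t\eta a',\,t\eta a'+(1+\eta)a')$, and let $X_t$ be the number of vertices $x$ with $f'(x)\in I_t$. Every interval $[u,u+a')$ lies in some $I_t$. It therefore suffices to avoid all the events
$$\mathcal E_t:\quad X_t>(1+2\eta)Ka'.$$
Only the vertices in
$$W_t:=\{x:\ t\eta a'-a\le f(x)<t\eta a'+(1+\eta)a'\}$$
can contribute to $X_t$, and $|W_t|\le2Ka$. Put $j=j(t):=\lfloor(t\eta a'-a)/L\rfloor$. For $x\in W_t$ we have $f(x)\in[jL,(j+2)L]$, so $\chi_j(f(x))=1$.

Condition on the functions $z_l$ in all copies of $\Phi$. Because of the term $\xi_0$ in $\Phi_j$, the value $\Psi(x)$ is uniform modulo $1$ for each $x\in W_t$. Hence $f'(x)$ is uniform on $[f(x),f(x)+a]$, whatever the conditioning. It follows that
$$\mathbb EX_t=\frac1a\int_{I_t}|\{x:u-a\le f(x)<u\}|\,du\le(1+\eta)Ka'.$$

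Now let $x,y\in W_t$ with $\rho(x,y)>r$. With probability at least $1-e^{-ps}$, some $z_l$ in $\Phi_j$ satisfies $\{z_l(x),z_l(y)\}=\{0,1\}$. In that case $f'(x)$ and $f'(y)$ are conditionally independent, because $(\xi_0,\xi_0+\xi_l)$ is uniform on $(\mathbb R/\mathbb Z)^2$. The conditional marginals do not depend on the conditioning, so the indicators of $f'(x)\in I_t$ and $f'(y)\in I_t$ have covariance at most $e^{-ps}$. Therefore
$$\operatorname{Var}X_t\le|W_t|\,v(r)+|W_t|^2e^{-ps},$$
and Chebyshev's inequality gives
$$\Pr[\mathcal E_t]\le P:=\frac{225^2}{\eta^2}\left(\frac{2v(r)}{Ka}+4e^{-ps}\right).$$

*All intervals.* Only finitely many $W_t$ are nonempty. The event $\mathcal E_t$ is determined by the $\Phi_i$ with $|i-j(t)|\le2$. It is thus mutually independent of the events $\mathcal E_{t'}$ with $|j(t')-j(t)|\ge5$. The number of remaining $t'$ is at most
$$M:=9\left(\frac L{\eta a'}+1\right)\le\frac{2\cdot10^4s}{\eta^2}.$$
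Since $1/\eta\le s\le2C_2/\eta$, we obtain
$$ePM\le\frac{Cs}{\eta^4}\left(\frac{v(r)}{Ka}+e^{-ps}\right)\le\frac{2CC_2}{C_1}+Cs^5e^{-ps}.$$
Choose $C_2$ so that the last term is at most $1/2$ for all $s\ge C_2$. Then choose $C_1\ge12C_2$ so that the first term is at most $1/2$. The local lemma completes the proof. ∎

### 4.3 From a pseudometric to a labeling

We start at the smallest scale to which Lemma 4 applies. Below that scale the balls shrink faster than linearly, and this pays for all later applications of Lemma 5.

**Theorem 1.** *Let $\rho$ be admissible and $(\Gamma,p)$-separable. Then $\sigma_\infty(G)\le C_p\Gamma\theta$, where $C_p$ depends only on $p$.*

*Proof.* Let $r_j:=100\cdot208^j$. Let $q\ge0$ be the least integer with $v(r_{q+1})<250\,v(r_q)$; it exists because $v\le n$. For $0\le i\le q$ put
$$a_i:=225^{-i}r_q,\qquad\eta_i:=(i+1)^{-2}.$$
By the minimality of $q$ and Lemma 3,
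$$v(r_{q-i})\le250^{-i}v(r_q)\le3\theta\,(9/10)^ia_i.\tag{4}$$
Define
$$K_0:=\theta\max\Big\{10^6,\ 3C_1\max_{i\ge0}\,(i+1)^{10}(9/10)^i\Big\},\qquad K_{i+1}:=(1+2\eta_i)K_i.$$

Lemma 4 gives a $(K_0,a_0)$-spread function $f_0$ with $\operatorname{Lip}(f_0)\le1$. By (4) we have $C_1v(r_{q-i})\le\eta_i^5K_ia_i$. So for $i=0,\dots,q-1$ we may apply Lemma 5 with $r=r_{q-i}$ and $\eta=\eta_i$. This gives a $(K_{i+1},a_{i+1})$-spread function $f_{i+1}$ with
$$\operatorname{Lip}(f_{i+1})\le(1+\eta_i)\operatorname{Lip}(f_i)+C_1\Gamma(i+1)^2(208/225)^i.$$
Both $\sum_i\eta_i$ and $\sum_i(i+1)^2(208/225)^i$ converge. Hence $K_q=O(\theta)$ and $\operatorname{Lip}(f_q)=O(\Gamma)$, with constants depending only on $p$. Also $a_q\le100$.

Label the vertices in nondecreasing order of $f_q$. The values of the vertices labeled between the two ends of an edge lie in a closed interval of length $\operatorname{Lip}(f_q)$. This interval is covered by $\lfloor\operatorname{Lip}(f_q)/a_q\rfloor+1$ half-open intervals of length $a_q$. Therefore
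$$\sigma_\infty(G)\le K_q\big(\operatorname{Lip}(f_q)+a_q\big)\le C_p\Gamma\theta.\qquad∎$$

### 4.4 The minimum cut bound for homogeneous graphs

A cut, or a solution of a relaxation, gives a pseudometric that is short on most edges. Symmetry makes it short on all edges, by the standard projection onto the coherent algebra.

**Lemma 6.** *Let $G$ be homogeneous and let $\rho_0$ be a pseudometric of negative type. Let $\bar\rho(x,y)$ be the average of $\rho_0$ over the relation that contains $(x,y)$. Then $\bar\rho$ is a pseudometric of negative type.*

*Proof.* Clearly $\bar\rho$ is symmetric and vanishes on the diagonal. Let $(x,y)\in R_i$, $(y,z)\in R_j$, and $(x,z)\in R_l$. Choose uniformly a triple with the same three relations. The numbers of such triples through a given pair in $R_i$, $R_j$, or $R_l$ are entries of $A_lA_j^{\mathrm T}$, $A_i^{\mathrm T}A_l$, or $A_iA_j$, respectively, and these are constant on relations. So each of the three pairs is uniform on its relation. Averaging the triangle inequality for $\rho_0$ gives the one for $\bar\rho$.

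Let $X\succeq0$ represent $\rho_0$, and let $\bar X$ be obtained by averaging $X$ over the relations. Then $\bar X$ represents $\bar\rho$, and it is the orthogonal projection of $X$ onto the algebra. The projector $\Pi$ onto the negative eigenspaces of $\bar X$ is a polynomial in $\bar X$, so it lies in the algebra. Thus $\operatorname{tr}\Pi\bar X=\operatorname{tr}\Pi X\ge0$, which forces $\Pi=0$. ∎

**Proposition 3.** *Let $G$ be homogeneous with valency $k$. Let $\rho_0$ be a nonzero pseudometric of negative type, and let $w\in\mathbb R^V_{\ge0}$ satisfy $\rho_0(x,y)\le w_x+w_y$ for all edges $\{x,y\}$. If*
$$b\ge\frac{n^2\sum_xw_x}{\sum_{x,y}\rho_0(x,y)},$$
*then $\sigma_\infty(G)\le C\,b\sqrt{\log(2+b/k)}$.*

*Proof.* Let $W:=\sum_xw_x$, which is positive because $G$ is connected. The ordered edges form a union of relations, each with constant in- and outdegree. Hence $\bar\rho\le2W/n$ on edges. Put $\rho(x,x):=0$ and
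$$\rho(x,y):=\frac n{4W}\,\bar\rho(x,y)+\frac12\qquad(x\ne y).$$
This is a metric of negative type. It is at most $1$ on edges and constant on relations, so it is admissible. Its average over $V\times V$ is at least $n/(4b)$, so $\theta\le4b$.

We claim that for $s\ge1$,
$$v(\kappa s)/v(s)\le1+18\kappa\theta/k.\tag{5}$$
This is clear if $v(s)=n$. Otherwise $G$ has a geodesic $x_0,\dots,x_t$ with $t=\lfloor s\rfloor$. The closed neighborhoods of the vertices $x_{3j}$ with $3j<t$ are disjoint and lie in $B(x_0,s)$. Thus $v(s)\ge kt/3\ge ks/6$, and (5) follows from Lemma 3.

Now let
$$\Gamma:=\max\{1,1/\beta\}\sqrt{1+\log(1+18\kappa\theta/k)}.$$
We check that $\rho$ is $(\Gamma,\min\{p_0,\frac12\})$-separable. If $\beta r<1$, then $\Gamma/r\ge1$, and we let the values $z(x)\in\{0,1\}$ be independent fair coin tosses. If $\beta r\ge1$, we take $Z$ from Proposition 1 and put $z(x):=\min\{1,\Gamma\rho(x,Z)/r\}$; this has the required properties by (5). Theorem 1 completes the proof. ∎

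Consider the following relaxation of the MC problem, in a symmetric matrix $Y=(Y^{ij})_{i,j=1}^3$ with $n\times n$ blocks:
$$
(\mathrm{MC}_\triangle)\qquad
\begin{array}{lll}
\min&\operatorname{tr}AY^{12}\\[.5ex]
\text{s.t.}&\operatorname{tr}Y^{ii}=m_i,\quad\operatorname{tr}JY^{ij}=m_im_j,&1\le i,j\le3\\[.5ex]
&\sum_{j=1}^3Y^{ij}_{xy}=Y^{ii}_{xx},&1\le i\le3,\ x,y\in V\\[.5ex]
&Y^{11}_{xy}+Y^{11}_{yz}\le Y^{11}_{yy}+Y^{11}_{xz},&x,y,z\in V\\[.5ex]
&Y\ge0,\quad Y\succeq0.
\end{array}
$$
A partition gives the feasible point $Y^{ij}=\mathbf 1_{S_i}\mathbf 1_{S_j}^{\mathrm T}$. All constraints except the triangle inequalities on $Y^{11}$ already hold for the block sums of a feasible point of the relaxation $\mathrm{MC}_{\rm QAP}$ in [9].

Let $\mathrm{bw}_\triangle$ be the maximum of $1$ and the bounds (1) in which $\alpha$ is the optimal value of $\mathrm{MC}_\triangle$. Then $\mathrm{bw}_\triangle\le\mathrm{bw}_{\rm MC}$. We can now prove our main result.

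**Theorem 2.** *Let $G$ be a connected homogeneous graph with valency $k$, and let $b$ be any of $\mathrm{bw}_\triangle$, $\mathrm{bw}_{\rm MC}$, $\operatorname{tw}(G)$, and $nh/3$. Then*
$$b\le\sigma_\infty(G)\le C\,b\sqrt{\log(2+b/k)}.$$

*Proof.* The lower bounds were given in Section 3.

Let $S$ attain $h$. Put $\rho_0(x,y):=(\mathbf 1_S(x)-\mathbf 1_S(y))^2$, and let $w$ be the characteristic vector of $N[S]\setminus S$. Then $\sum_xw_x=h|S|$ and $\sum_{x,y}\rho_0(x,y)=2|S|(n-|S|)\ge n|S|$. So Proposition 3 applies with $nh$ in the role of $b$. By Lemma 1 and the monotonicity of the bound, this settles all cases except the first.

Let $b=\mathrm{bw}_\triangle$. We may assume that $b<\lceil n/2\rceil$. For $m=(\lfloor n/2\rfloor,\lceil n/2\rceil-b,b)$ the optimal value of $\mathrm{MC}_\triangle$ is zero, since otherwise (1) would give a bound of at least $b+1$. Take an optimal $Y$, and put
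$$\rho_0(x,y):=Y^{11}_{xx}+Y^{11}_{yy}-2Y^{11}_{xy},\qquad w_x:=Y^{33}_{xx}.$$
By the triangle inequalities, $\rho_0$ is a pseudometric, and it is of negative type. On an edge $\{x,y\}$ we have $Y^{12}_{xy}=Y^{12}_{yx}=0$, and so
$$\rho_0(x,y)=Y^{13}_{xy}+Y^{13}_{yx}=Y^{31}_{yx}+Y^{31}_{xy}\le w_y+w_x.$$
Finally, $\sum_xw_x=b$ and $\sum_{x,y}\rho_0(x,y)=2m_1(n-m_1)\ge4n^2/9$. So Proposition 3 applies with $9b/4$ in the role of $b$. ∎

**Remark 1.** One SDP suffices to estimate the bandwidth. Let $\Sigma$ be the maximum of $\sum_{x,y}\rho(x,y)$ over all pseudometrics of negative type that are at most $1$ on edges. For an optimal labeling $\phi$, the metric $|\phi(x)-\phi(y)|/\sigma_\infty(G)$ is feasible, which gives $\sigma_\infty(G)\ge n^3/(4\Sigma)$. For homogeneous graphs this bound is within a factor $O(\sqrt{\log n})$ of the bandwidth, by Proposition 3 with $w_x=1/2$. The coherent configuration need not be known.

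### 4.5 The minimum cut in powers of a vertex-transitive graph

Let $\tau(G)$ be the largest distance between two sets of $\lceil n/4\rceil$ vertices. Let $G^t$ be the graph that joins distinct vertices at distance at most $t$ in $G$. Then $\tau(G)$ is the least $t$ for which the MC problem on $G^t$ with $m_1=m_2=\lceil n/4\rceil$ has a positive value. The following theorem does not use Proposition 1.

**Theorem 3.** *Let $G$ be a connected vertex-transitive graph. Then*
$$\frac{n-1}{2\tau(G)}\le\sigma_\infty(G)\le\frac{Cn}{\tau(G)}.$$

*Proof.* In any labeling, each of the first $\lceil n/4\rceil$ labels differs from each of the last $\lceil n/4\rceil$ by at least $n-2\lceil n/4\rceil+1\ge(n-1)/2$. The two vertex sets are joined by a path of length at most $\tau(G)$. This gives the lower bound.

Let $S_1,S_2$ attain $\tau(G)$, let $g:=\operatorname{dist}(\cdot,S_1)$, and let $\mathcal G:=\operatorname{aut}(G)$. Define
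$$\rho(x,y):=\frac1{|\mathcal G|}\sum_{\gamma\in\mathcal G}|g(\gamma x)-g(\gamma y)|.$$
This pseudometric is invariant under $\mathcal G$ and is at most $1$ on edges. Its average over $V\times V$ equals that of $|g(x)-g(y)|$, which is at least $\tau(G)/8$. So $\rho$ is admissible with $\theta\le8n/\tau(G)$. By Theorem 1 it remains to show that $\rho$ is $(20,\frac15)$-separable.

Fix $r>0$. For each $\gamma\in\mathcal G$ take an independent Poisson process on $\mathbb R$ with intensity $1/(r|\mathcal G|)$. Call $(\gamma,u)$ a *cut* if $u$ is a point of the process for $\gamma$. Let $c(x)$ be the number of cuts with $0<u\le g(\gamma x)$, and put
$$Z:=\{x:c(x)\text{ is even}\},\qquad z(x):=\min\{1,\ 20\operatorname{dist}(x,Z)/r\},$$
with $z=1$ if $Z$ is empty. Then $\operatorname{Lip}(z)\le20/r$.

Let $\rho(x,y)>r$. The number of cuts with $u$ between $g(\gamma x)$ and $g(\gamma y)$ is Poisson with mean $\rho(x,y)/r>1$. It is odd with probability at least $(1-e^{-2})/2>2/5$, and then exactly one of $x,y$ lies in $Z$.

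Call a vertex $x$ *safe* if no cut satisfies $|g(\gamma x)-u|\le r/20$. A given vertex is unsafe with probability at most $1/10$. If $x$ is safe, then $c$ is constant within graph distance $r/20$ of $x$, so either $x\in Z$ or $z(x)=1$. Hence $|z(x)-z(y)|=1$ with probability at least $2/5-2/10=1/5$. ∎

## 5 Results for particular graphs

In this section we give two families for which the factor in Theorem 2 is needed, and a condition under which it is not.

### 5.1 The line graph of the hypercube

The bandwidth of $L(Q_d)$ is the edge-bandwidth of the hypercube, whose asymptotics were found by Balogh et al. [5]. For our purpose the Laplacian argument of Juvan and Mohar [15] suffices.

**Proposition 4.** *Let $G=L(Q_d)$ with $d\ge3$. Then*
$$\max\{\mathrm{bw}_{\rm MC},\operatorname{tw}(G)\}\le2^d+3d\qquad\text{and}\qquad\sigma_\infty(G)\ge2^d\sqrt{d/24}.$$

*Proof.* View the vertices of $Q_d$ as the integers $0,\dots,2^d-1$, and order the edges $\{x,x+2^i\}$ by their smaller end $x$. Suppose that an initial segment stops at an edge with smaller end $y$. Every later edge has both ends at least $y$. So an edge $\{x,x+2^i\}$ of the segment that meets a later edge satisfies $x\le y\le x+2^i$. There are at most $\sum_{i<d}(2^i+1)<2^d+d$ such edges, and Lemma 2 gives the first inequality.

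The Laplacian eigenvalues of $L(Q_d)$ are those of $Q_d$ together with $2d$, so the second smallest is $2$. Since $|E|=n(d-1)$, an optimal labeling $\phi$ satisfies
$$2\cdot\frac{n(n^2-1)}{12}\le\sum_{\{x,y\}\in E}(\phi(x)-\phi(y))^2\le n(d-1)\,\sigma_\infty(G)^2.$$
Hence $\sigma_\infty(G)\ge n/\sqrt{6d}=2^d\sqrt{d/24}$. ∎

As $\log n=\Theta(d)$, we obtain $\sigma_\infty(G)=\Omega(b\sqrt{\log n})$ for each choice of $b$ in Theorem 2. So that theorem is tight up to the constant. The min-cut bound is exact for the hypercube [13], yet for its line graph the loss has the largest possible order. No strengthening of a relaxation of the MC problem, by fixing more vertices or otherwise, can remove this loss.

### 5.2 The lamplighter graph

Let $H$ range over $6$-regular vertex-transitive graphs on $d\to\infty$ vertices whose second smallest Laplacian eigenvalue is at least a fixed $\lambda>0$; see [17]. Then $\Lambda(H)$ has valency $7$ and $n=d2^d$ vertices.

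**Proposition 5.** *For $G=\Lambda(H)$ we have $\max\{\mathrm{bw}_{\rm MC},\operatorname{tw}(G)\}\le2^d+d+7$ and $\sigma_\infty(G)=\Omega(2^d\sqrt d)$.*

*Proof.* Order the vertices $(x,i)$ by $x$, viewed as an integer. If a segment stops at a vertex with first coordinate $y$, then a member $(x,i)$ with a later neighbor satisfies $x\le y\le x+2^i$. So Lemma 2 applies with $w=2^d+d$.

Let $f:=\phi/\sigma_\infty(G)$ for an optimal labeling $\phi$, and let $F(x)$ be the average of $f(x,i)$ over $i$. Since $\operatorname{Lip}(f)\le1$ and $H$ has $3d$ edges,
$$\sum_i(f(x,i)-F(x))^2\le3d/\lambda\qquad(x\in\mathbb Z_2^d).$$
Moreover,
$$(F(x)-F(x+e_i))^2\le3\big[1+(f(x,i)-F(x))^2+(f(x+e_i,i)-F(x+e_i))^2\big].$$
The Laplacian inequality for $Q_d$ now gives
$$\operatorname{Var}F\le\tfrac14\sum_i\mathbb E_x(F(x)-F(x+e_i))^2=O(d).$$
Hence $\operatorname{Var}f\le\operatorname{Var}F+3/\lambda=O(d)$. Since $\operatorname{Var}f=(n^2-1)/(12\sigma_\infty(G)^2)$, the result follows. ∎

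### 5.3 Hamming graphs, Johnson graphs, and their relatives

Call an automorphism *short* if it maps every vertex to itself or to a neighbor. Translations by generators are short in the (generalized) Hamming graphs, and more generally in every Cayley graph whose connection set is closed under conjugation. Transpositions are short in the Johnson graphs. All these graphs satisfy the hypothesis of the following consequence of Theorem 3, whose proof adapts Petridis' proof [18] of Plünnecke's inequality.

**Corollary 1.** *Suppose that for every edge $\{x,y\}$ of $G$ some short automorphism maps $x$ to $y$. Then $\sigma_\infty(G)\le Cnh$. Hence $\sigma_\infty(G)$, $\mathrm{bw}_{\rm MC}$, and $\operatorname{tw}(G)$ agree up to absolute constant factors.*

*Proof.* The graph is vertex-transitive. The function $F(S):=|N[S]|-(1+h)|S|$ is submodular, and it is nonnegative on sets of size at most $n/2$. Let $X$ attain $h$. For every set $S$ and every automorphism $\gamma$,
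$$F(S\cup\gamma X)\le F(S)+F(\gamma X)-F(S\cap\gamma X)\le F(S).$$
So $|N[S]|\le(1+h)|S|$ whenever $S$ is a union of images of $X$. By the hypothesis, $N[S]$ is the union of the sets $\gamma S$ with $\gamma$ short, so it is again such a union.

Choose such a union $S$ with $n/4<|S|\le n/2$: take $X$ itself if $|X|>n/4$, and otherwise add images one at a time. At most $(1+h)^tn/2$ vertices lie within distance $t$ of $S$. For $t=\lfloor1/(3h)\rfloor$ this number is less than $3n/4$. Thus $\tau(G)\ge t+1>1/(3h)$, and Theorem 3 and Lemma 1 complete the proof. ∎
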